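# A short proof of asymptotic normality for kernel inference of doubly stochastic Poisson process data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Kou (2010) proposed a kernel estimate of the autocorrelation function of the arrival rate of a Cox process. They proved that it is asymptotically normal for $\rho$-mixing, Markov and Gaussian-driven rates. We give a short proof of this theorem. The key step expands two complex exponentials in telescoping sums that run in opposite directions. This yields Newman's inequality for characteristic functions, from which the normal limit follows in a few lines. No limit theorem for dependent variables is quoted in this proof. The boundedness of the rate and the two assumptions on its higher-order correlations are not needed. We also give short proofs of the consistency and bandwidth theorems of the same article.

## 1. Introduction

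A Poisson process $N$ whose arrival rate $\lambda(t)$ is itself random is called a doubly stochastic Poisson process, or Cox process [Cox (1955)]. Such processes describe photon arrivals in single-molecule experiments, where the autocorrelation function (ACF) of $\lambda$ carries information about the molecule's dynamics. Zhang and Kou (2010) introduced kernel estimates of $\lambda$ and its ACF. Their main theoretical result, on which their confidence intervals rest, is the asymptotic normality of the ACF estimate: their Theorem 4.1, with its companions 4.2 and 4.3.

Their asymptotic analysis starts from a variance formula containing up to sixfold integrals. Their Theorems 4.1 and 4.3 assume a bounded rate, together with two conditions on third- and fourth-order correlations (their Assumptions 4 and 5).

One can also deduce normality from general theorems, but the work then lies in those theorems. The central limit theorem for $\rho$-mixing sequences is usually proved by moment estimates with large and small blocks, or by martingale approximation and the martingale central limit theorem [Ibragimov (1975); Billingsley (1999), Section 19; Merlevède, Peligrad and Utev (2006)]. The theorem for Gaussian functionals is usually proved by the diagram formula or the fourth moment theorem [Breuer and Major (1983); Arcones (1994); Nualart and Peccati (2005)].

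Our proof differs from these routes in three ways: (i) the variance of the estimate is never computed; (ii) it needs no gaps between blocks, no higher moments of partial sums and no martingales; (iii) one lemma, resting only on Lévy's continuity theorem, serves all three classes of rates. Our comparison with Zhang and Kou refers to their main text, as we have seen only the opening of their supplement.

That lemma is the block argument of Newman (1980) for associated variables. It has been extended to covariance bounds for Lipschitz functions [Bulinski and Suquet (2001); Arab and Oliveira (2017)], and such bounds have been applied to Gaussian fields [Bulinski, Spodarev and Timmermann (2012); McAuley (2026)]. Our Gaussian case follows this line. The transfer of mixing from $\lambda$ to $N$ by conditioning is a standard device, and so is telescoping an exponential. What we add is the observation that two opposite telescoping sums give Newman's inequality directly from summable maximal correlations. Peyre (2010) obtains central limit theorems from maximal correlations by a different method, tensorization.

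Sections 2 and 3 define the estimates and state the bandwidth and consistency theorems. Section 4 states the main theorem, and Section 5 concludes. All proofs are in the Appendix. The proof of the main theorem begins in Section A.3 and is independent of Sections A.1 and A.2.

## 2. Kernel estimation of the arrival rate

Let $\lambda\ge0$ be a jointly measurable process on the real line. Let $N$ be the associated Cox process, observed on $[0,T]$. Write $\mu=E\lambda(0)$ and $C(t)=\operatorname{cov}(\lambda(0),\lambda(t))$. The $L^2$ and $L^4$ norms of random variables are denoted by $\|\cdot\|$ and $\|\cdot\|_4$.

**Assumption 1.** The process $\lambda$ is strictly stationary and ergodic, and $E\lambda(0)^4<\infty$.

For a bandwidth $h>0$, the rate is estimated by a sum over the arrival times $s_i$:

$$\hat\lambda_h(s)=\sum_i \frac1h f\Big(\frac{s_i-s}{h}\Big). \tag{2.1}$$

For $s\in[bh,T-bh]$, with $b$ as below, only observed arrivals enter the sum.

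**Assumption 2.** The kernel $f$ is an even probability density vanishing outside $[-b,b]$, and $\kappa=\int f^2<\infty$.

The condition $\kappa<\infty$ is implicit in Zhang and Kou (2010): without it, $\hat\lambda_h$ has infinite variance and their ACF estimate has infinite mean at lag zero. See also the remark after Lemma A.1.

We use only the basic properties of Poisson processes [Kingman (1993)]. Given $\lambda$, the arrivals in nonoverlapping intervals are independent, their law in an interval depends only on $\lambda$ in that interval, and

$$E(\hat\lambda_h(s)\mid\lambda)=\int f(r)\lambda(s+rh)\,dr,\qquad \operatorname{var}(\hat\lambda_h(s)\mid\lambda)=\frac1h\int f^2(r)\lambda(s+rh)\,dr. \tag{2.2}$$

Call these two quantities $\lambda_h(s)$ and $V(s)$. The next assumption is needed only for Theorem 2.1.

**Assumption 3.** The function $C$ has two continuous derivatives on $(0,\infty)$, and its right derivative $C'(0^+)$ at zero exists and is nonzero.

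**Theorem 2.1.** *Let $U,U'$ be independent with density $f$, and put $R(x)=C(x)-C(0)-xC'(0^+)$. Under Assumptions 1–3, for $t_0\in[bh,T-bh]$,*

$$E\big(\hat\lambda_h(t_0)-\lambda(t_0)\big)^2=\frac{\mu\kappa}{h}+hC'(0^+)\gamma_f+R_2(h),$$

*where*

$$\gamma_f=E|U-U'|-2E|U|<0,\qquad R_2(h)=ER(h|U-U'|)-2ER(h|U|)=o(h).$$

*The sum of the first two terms is smallest at $h_{\rm opt}=[\mu\kappa/(C'(0^+)\gamma_f)]^{1/2}$.*

Zhang and Kou write $R(x)$ in its Taylor form $\int_0^x(x-s)C''(s)\,ds$. This theorem is a direct computation, included for completeness.

## 3. Estimating the ACF

Put $L=T-t-2bh$. The ACF estimate is

$$\hat C_{\mu,h}(t)=\frac1L\int_{bh}^{bh+L}\big(\hat\lambda_h(s)-\mu\big)\big(\hat\lambda_h(s+t)-\mu\big)\,ds. \tag{3.1}$$

When $\mu$ is unknown, it is replaced by $\hat\mu=N([0,T])/T$.

**Theorem 3.1.** *Let Assumptions 1 and 2 hold, and fix $t>0$. If $h\to0$ and $Th\to\infty$, then $\hat C_{\mu,h}(t)\to C(t)$ in $L^2$ and $\hat C_{\hat\mu,h}(t)\to C(t)$ in probability.*

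This contains Theorems 3.3 and 3.4 of Zhang and Kou (2010). In place of their variance formula, the proof uses the fact that each Poisson noise term is uncorrelated with its own shifts by more than $2bh$.

## 4. Asymptotic distribution of the kernel estimate

### $\rho$-mixing rates

For a stationary rate and $x>0$, let $\rho_x$ be the supremum of $E(\xi\eta)$ over real centered $\xi,\eta$ with $\|\xi\|,\|\eta\|\le1$, where $\xi$ is measurable with respect to $\sigma(\lambda(s):s\le0)$ and $\eta$ with respect to $\sigma(\lambda(s):s\ge x)$. The main theorem is the following.

**Theorem 4.1.** *Let Assumptions 1 and 2 hold, and suppose that $\int_0^\infty\rho_x\,dx<\infty$. For fixed $t\ge0$ and $h>0$, the limit $\sigma^2(t,h)=\lim_{T\to\infty}T\operatorname{var}(\hat C_{\mu,h}(t))$ exists and is finite, and*

$$\sqrt T\,\big[\hat C_{\mu,h}(t)-E\hat C_{\mu,h}(t)\big]\xrightarrow{D}N\big(0,\sigma^2(t,h)\big)\qquad\text{as }T\to\infty.$$

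A normal law with variance zero is understood as a point mass. Markov rates are a special case.

**Theorem 4.2.** *Let Assumptions 1 and 2 hold, and let $\lambda$ be a continuous-time Markov chain with finitely many states. Then the conclusion of Theorem 4.1 holds.*

### Gaussian-driven rates

Fix $\varepsilon>0$. Let $\{W(j\varepsilon)\}_{j\in\mathbb Z}$ be a centered stationary Gaussian sequence with covariances $\gamma(j\varepsilon)$, and set $W(s)=W(j\varepsilon)$ on $[j\varepsilon,(j+1)\varepsilon)$. The law of $W$ is invariant under shifts by multiples of $\varepsilon$, which is all the stationarity we need.

**Theorem 4.3.** *Let Assumption 2 hold, and let $\lambda(s)=g(W(s))$, where $g\ge0$ is measurable and $Eg(W(0))^4<\infty$. If $\sum_{j\ge0}|\gamma(j\varepsilon)|<\infty$, then the conclusion of Theorem 4.1 holds.*

Since $g$ may be unbounded, this covers the short-range dependent log Gaussian model simulated by Zhang and Kou, which lies outside their Theorem 4.3.

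## 5. Conclusion

Up to a bounded remainder, the integral defining the ACF estimate is a sum of stationary, square-integrable, local functions of the arrivals. Its normality follows from one covariance inequality, which comes from telescoping for $\rho$-mixing rates and from a Gaussian covariance identity for Gaussian-driven rates. Summability of the dependence coefficients is essential to the argument, so it does not address the long-range dependent case left open by Zhang and Kou.

## Appendix: Technical proofs

### A.1. Proof of Theorem 2.1

By (2.2), the mean square error equals

$$EV(t_0)+E\big(\lambda_h(t_0)-\lambda(t_0)\big)^2=\frac{\mu\kappa}{h}+EC(h|U-U'|)-2EC(h|U|)+C(0).$$

Substituting $C(x)=C(0)+xC'(0^+)+R(x)$ gives the expansion. Since $R(x)=o(x)$ and $U,U'$ are bounded, $R_2(h)=o(h)$.

The inequality $|U-U'|\le|U|+|U'|$ is strict when $UU'>0$, an event of probability $1/2$. Hence $\gamma_f<0$. Also $C'(0^+)<0$, because it is nonzero and $C(x)\le C(0)$. The two leading terms are therefore positive with constant product, so their sum is smallest when they are equal. $\square$

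### A.2. Proof of Theorem 3.1

Assume $2bh<t$, and let $\langle\cdot\rangle$ denote the average over $s\in[bh,bh+L]$. Write $\hat\lambda_h-\mu=A+M$, where $A=\lambda_h-\mu$ and $M=\hat\lambda_h-\lambda_h$. The integrand in (3.1) is $A(s)A(s+t)$ plus the three terms

$$M(s)A(s+t),\qquad A(s)M(s+t),\qquad M(s)M(s+t).$$

Let $Q(s)$ be any one of the three. Then $E(Q(0)^2\mid\lambda)$ equals $V(0)A(t)^2$, $A(0)^2V(t)$ or $V(0)V(t)$, respectively. Minkowski's inequality gives $\|V(s)\|\le\kappa\|\lambda(0)\|/h$ and $\|A(s)\|_4\le\|\lambda(0)-\mu\|_4$. Thus $EQ(0)^2=O(h^{-2})$.

If $s'>s+2bh$, consider the factor $M$ with the smallest argument in $Q(s)Q(s')$. Given $\lambda$, it is centered and independent of the remaining factors. Hence $EQ(s)Q(s')=0$, and

$$\|\langle Q\rangle\|^2\le\frac{4bh}{L}\,EQ(0)^2=O\Big(\frac1{Th}\Big)\to0.$$

Next, as $x\to0$,

$$E(\lambda(x)-\lambda(0))^4=E\int_0^1(\lambda(s+x)-\lambda(s))^4\,ds\to0.$$

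Indeed, translation is continuous in $L^4(ds)$, and for $|x|\le1$ the inner integral is dominated by $16\int_{-1}^2\lambda^4$. With $A_0=\lambda-\mu$, it follows that $\|A(s)-A_0(s)\|_4\to0$ uniformly in $s$. By Hölder's inequality,

$$\big\|\langle A(s)A(s+t)\rangle-\langle A_0(s)A_0(s+t)\rangle\big\|\to0.$$

The second average tends to $C(t)$ in $L^2$ by the mean ergodic theorem. This proves the first assertion.

For the second, the same theorem gives $E(\hat\mu-\mu)^2=\mu/T+E(T^{-1}\int_0^TA_0)^2\to0$. Moreover,

$$\hat C_{\hat\mu,h}(t)-\hat C_{\mu,h}(t)=(\hat\mu-\mu)^2-(\hat\mu-\mu)\big\langle\hat\lambda_h(s)+\hat\lambda_h(s+t)-2\mu\big\rangle.$$

The last average has $L^1$ norm at most $4\mu$, so the difference tends to zero in probability. $\square$

### A.3. Two lemmas for Theorems 4.1–4.3

Fix $t$, $h$ and a length $\ell\ge t+2bh$. For Theorem 4.3, take $\ell$ to be a multiple of $\varepsilon$. Put

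$$X(s)=\big(\hat\lambda_h(s+bh)-\mu\big)\big(\hat\lambda_h(s+bh+t)-\mu\big),$$

so that $L\hat C_{\mu,h}(t)=\int_0^LX(s)\,ds$. Define

$$Y_j=\int_{(j-1)\ell}^{j\ell}X(s)\,ds-E\int_{(j-1)\ell}^{j\ell}X(s)\,ds,\qquad S_n=Y_1+\dots+Y_n,\qquad S_0=0.$$

The sequence $(Y_j)$ is strictly stationary, and $Y_j$ is a function of the arrivals in $[(j-1)\ell,(j+1)\ell]$.

**Lemma A.1.** *The $Y_j$ are square integrable. The conclusion of Theorem 4.1 holds if, for some finite $\tau\ge0$,*

$$\operatorname{var}(S_n)/n\to\tau^2\quad\text{and}\quad S_n/\sqrt n\xrightarrow{D}N(0,\tau^2). \tag{A.1}$$

*Proof.* Let $N_x=N([x,x+2\ell])$. On $[x,x+\ell]$, each kernel sum in $X$ has at most $N_x$ nonzero terms, and each term has $L^2(ds)$ norm at most $\sqrt{\kappa/h}$. The Cauchy–Schwarz and triangle inequalities give

$$\int_x^{x+\ell}|X(s)|\,ds\le\big(N_x\sqrt{\kappa/h}+\mu\sqrt\ell\big)^2. \tag{A.2}$$

Given $\lambda$, the count $N_x$ is Poisson, and its conditional mean has $L^4$ norm at most $2\ell\|\lambda(0)\|_4$. So $\sup_xEN_x^4<\infty$, and the left side of (A.2) is bounded in $L^2$ uniformly in $x$.

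Thus $Y_j\in L^2$. With $n=\lfloor L/\ell\rfloor$, the difference between $L[\hat C_{\mu,h}(t)-E\hat C_{\mu,h}(t)]$ and $S_n$ is also bounded in $L^2$. Since $T\sim L\sim n\ell$, both conclusions follow from (A.1), with $\sigma^2(t,h)=\tau^2/\ell$. $\square$

*Remark.* This is the only use of $\kappa<\infty$ in Theorems 4.1–4.3. For any density $f$ supported in $[-b,b]$, expanding $X$ gives $\int_0^L|X|\le L\hat C_{\mu,h}(t)+4\mu N([0,T])$. The uniform $L^2$ bound, and with it the whole proof, therefore holds whenever the estimate has finite variance for large $T$.

For complex variables, write $\operatorname{cov}(\xi,\eta)=E\xi\eta-E\xi\,E\eta$. The next lemma is Newman's argument.

**Lemma A.2.** *Let $(Y_j)$ be any centered, square-integrable, strictly stationary sequence with absolutely summable covariances and partial sums $S_n$. Suppose there is a summable sequence $a_d\ge0$ such that, for all $p,m\ge1$ and all real $u$,*

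$$\big|\operatorname{cov}\big(e^{iuS_p},e^{iu(S_{p+m}-S_p)}\big)\big|\le u^2\sum_{j=1}^{p}\sum_{k=p+1}^{p+m}a_{k-j}. \tag{A.3}$$

*Then (A.1) holds.*

*Proof.* By dominated convergence,

$$\tau_m^2:=\frac{\operatorname{var}(S_m)}m=\sum_{|d|<m}\Big(1-\frac{|d|}m\Big)EY_0Y_d$$

has a finite limit $\tau^2$, and $\delta_m:=\sum_{d\ge1}\min(d/m,1)\,a_d\to0$.

Let $\varphi_n(u)=Ee^{iuS_n}$. At most $\min(d,m)$ pairs in (A.3) have $k-j=d$, so

$$|\varphi_{p+m}(u)-\varphi_p(u)\varphi_m(u)|\le u^2m\delta_m.$$

Write $n=qm+r$ with $1\le r\le m$. Applying this bound $q$ times and using $|\varphi_m|\le1$, we get

$$|\varphi_n(u)-\varphi_r(u)\varphi_m(u)^q|\le u^2n\delta_m.$$

Take $u=\theta/\sqrt n$ and let $n\to\infty$ with $m$ and $\theta$ fixed. Then $\varphi_r(u)\to1$, $q/n\to1/m$ and $\varphi_m(u)=1-m\tau_m^2\theta^2/(2n)+o(1/n)$. Hence

$$\limsup_{n\to\infty}\big|\varphi_n(\theta/\sqrt n)-e^{-\theta^2\tau_m^2/2}\big|\le\theta^2\delta_m.$$

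Let $m\to\infty$ and apply Lévy's continuity theorem. $\square$

### A.4. Proof of Theorem 4.1

Let $\xi$ be a square-integrable function of the arrivals up to time $s$, and $\eta$ one of the arrivals from time $s+x$ on, where $x>0$. They are independent given $\lambda$, so

$$\operatorname{cov}(\xi,\eta)=\operatorname{cov}\big(E(\xi\mid\lambda),E(\eta\mid\lambda)\big).$$

The two conditional means depend only on $\lambda$ up to $s$ and from $s+x$ on, respectively. Conditioning and centering do not increase $L^2$ norms. Therefore

$$|\operatorname{cov}(\xi,\eta)|\le2\rho_x\|\xi\|\,\|\eta\|, \tag{A.4}$$

where the factor 2 allows for complex values, by separating real and imaginary parts. If we set $\rho_x=1$ for $x\le0$, then (A.4) holds for all $x$ by the Cauchy–Schwarz inequality.

Put $a_d=2\rho_{(d-2)\ell}\|Y_1\|^2$. This sequence is summable, because $\rho$ is nonincreasing and integrable on $(0,\infty)$. By (A.4), $|EY_0Y_d|\le a_d$.

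To verify (A.3), telescope the first exponential from the left and the second from the right:

$$e^{iuS_p}=1+\sum_{j=1}^p\xi_j,\qquad \xi_j=e^{iuS_{j-1}}\big(e^{iuY_j}-1\big),$$

$$e^{iu(S_{p+m}-S_p)}=1+\sum_{k=p+1}^{p+m}\eta_k,\qquad \eta_k=\big(e^{iuY_k}-1\big)e^{iu(S_{p+m}-S_k)}.$$

Here $\xi_j$ depends only on the arrivals up to time $(j+1)\ell$, and $\eta_k$ only on those from time $(k-1)\ell$ on. Both have norm at most $|u|\,\|Y_1\|$, since $|e^{iy}-1|\le|y|$. Thus (A.4) gives

$$|\operatorname{cov}(\xi_j,\eta_k)|\le u^2a_{k-j}.$$

Summing over $j$ and $k$ proves (A.3). Lemmas A.2 and A.1 finish the proof. $\square$

### A.5. Proof of Theorem 4.2

Let $\pi$ be the stationary law and $P_s$ the transition matrix. After states with $\pi_y=0$ are discarded, ergodicity makes the chain irreducible. All entries of $P_1$ are then positive, so $P_1$ is a strict contraction on probability vectors in total variation. Hence $\Delta_s=\max_{x,y}|P_s(x,y)/\pi_y-1|$ decays exponentially.

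For $\xi,\eta$ as in the definition of $\rho_s$, the Markov property gives

$$E\xi\eta=\sum_{x,y}\pi_x\pi_y\Big(\frac{P_s(x,y)}{\pi_y}-1\Big)E(\xi\mid\lambda(0)=x)\,E(\eta\mid\lambda(s)=y)\le\Delta_s\,E|\xi|\,E|\eta|.$$

So $\rho_s\le\Delta_s$, and Theorem 4.1 applies. $\square$

### A.6. Proof of Theorem 4.3

We use two classical facts about finite-dimensional centered Gaussian vectors. Singular covariance matrices are allowed in both.

**Result A** [Houdré, Pérez-Abreu and Surgailis (1998)]. *Let $Z'$ be an independent copy of a Gaussian vector $Z$, and let $F,G$ be $C^1$ functions with bounded partial derivatives. Then*

$$\operatorname{cov}(F(Z),G(Z))=\sum_{\alpha,\beta}\operatorname{cov}(Z^\alpha,Z^\beta)\int_0^1E\Big[\partial_\alpha F(Z)\,\partial_\beta G\big(xZ+\sqrt{1-x^2}\,Z'\big)\Big]dx.$$

By bilinearity, $F$ and $G$ may be complex valued.

**Result B** [Gebelein (1941); Kolmogorov and Rozanov (1960)]. *Let $Z,\tilde Z$ be jointly Gaussian vectors. If all correlations between linear forms in $Z$ and linear forms in $\tilde Z$ are at most $r$, then $|\operatorname{cov}(F(Z),G(\tilde Z))|\le r\|F(Z)\|\,\|G(\tilde Z)\|$ for all real square-integrable $F(Z)$ and $G(\tilde Z)$.*

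*Representation.* Let $\mathbf W_j$ be the vector of skeleton values of $W$ in the cell $[(j-1)\ell,j\ell)$. A probability kernel into a standard Borel space can be realized as a measurable function of its argument and an independent uniform variable [Kallenberg (2002), Lemma 3.22]. We may therefore generate the arrivals in cell $j$, measured from its left end, as a fixed function of $(\mathbf W_j,\zeta_j)$. Here the $\zeta_j$ are i.i.d. standard normal and independent of $W$. Thus, for a measurable $H$,

$$Y_j=H(Z_j),\qquad Z_j=(\mathbf W_j,\zeta_j,\mathbf W_{j+1},\zeta_{j+1}).$$

The sequence $(Z_j)$ is stationary and Gaussian. By the hypothesis on $\gamma$, the numbers $c_d=\sum_{\alpha,\beta}|\operatorname{cov}(Z_0^\alpha,Z_d^\beta)|$ are summable.

*A variance bound.* Let $\omega$ be the smallest positive eigenvalue of the covariance matrix of $Z_0$. A linear form of variance one can be written with its coefficient vector in the range of that matrix, and this vector has length at most $\omega^{-1/2}$. So Result B applies to $Z_0,Z_d$ with $r=c_d/\omega$.

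For real $F$ with $F(Z_0)$ centered and square integrable, put $\|F\|=\|F(Z_0)\|$ and $S_n(F)=\sum_{j=1}^nF(Z_j)$. By Result B, the sequence $F(Z_j)$ has absolutely summable covariances. Hence $\tau(F)=\lim_n\|S_n(F)\|/\sqrt n$ exists, and

$$\|S_n(F)\|\le B\sqrt n\,\|F\|,\qquad B^2=1+\frac2\omega\sum_{d\ge1}c_d. \tag{A.5}$$

*Smooth functions.* Suppose also that $F$ is $C^1$, with partial derivatives bounded by $D$. The two exponentials in (A.3), formed from the sums $S_n(F)$, are functions of $(Z_1,\dots,Z_p)$ and $(Z_{p+1},\dots,Z_{p+m})$, respectively. Their partial derivatives are bounded by $|u|D$. Result A, applied to $(Z_1,\dots,Z_{p+m})$, gives (A.3) with $a_d=D^2c_d$. By Lemma A.2, $S_n(F)/\sqrt n\xrightarrow{D}N(0,\tau(F)^2)$.

*Approximation.* Smooth compactly supported functions are dense in $L^2$ of the law of $Z_0$. After centering, they supply functions $F$ as above with $\|H-F\|$ arbitrarily small. Applying (A.5) to $H-F$ gives $|\tau(H)-\tau(F)|\le B\|H-F\|$ and

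$$\limsup_{n\to\infty}\big|Ee^{i\theta S_n(H)/\sqrt n}-e^{-\theta^2\tau(F)^2/2}\big|\le|\theta|\,B\,\|H-F\|.$$

Letting $\|H-F\|\to0$ proves (A.1) with $\tau=\tau(H)$. Lemma A.1 finishes the proof. $\square$
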